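# A Converse to the Coupling Inequality for Nonparametric Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic equivalence of two experiments is commonly proved by coupling: equivalent copies of both are placed on one sample space and shown to be close in total variation. We prove a converse. For dominated experiments on standard Borel spaces, with an arbitrary parameter set, the best distance attainable by coupling is at most $25\,\Delta^{1/2}\max(1,V)^{1/4}$. Here $\Delta$ is Le Cam's distance and $V$ is the maximal information variance of either experiment. Both exponents are optimal. For the white noise model with a bounded convex parameter set, every asymptotic equivalence comes from a coupling if and only if the signal can be estimated at the parametric rate. For a small diffusion with noise level $\epsilon$ and drift in a Lipschitz ball, the critical Le Cam distance is $\epsilon^{1/3}$. Every approximation with error of smaller order can be coupled, while at every larger order there is one whose coupling distance tends to 1. These examples come from observing the diffusion with random gaps.

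*Mathematics Subject Classification.* Primary 62B15; Secondary 62G20, 62M05, 62B10, 60J60.

*Key words and phrases.* Deficiency distance, coupling of likelihood processes, asymptotic sufficiency, information variance, posterior distribution, small diffusion, autoregression.

## 1 Introduction

Suppose that an unknown function $f\in\Sigma$ is to be recovered from the diffusion

$$dy(t)=f(y(t))\,dt+\epsilon\,dW(t),\qquad t\in[0,1],\quad y(0)=0,\tag{1}$$

or from the white noise model

$$dx(t)=f(t)\,dt+\epsilon\,dW(t),\qquad t\in[0,1],\tag{2}$$

where $0<\epsilon\le1$. We denote these experiments by $\mathbb D_\epsilon$ and $\mathbb W_\epsilon$. In (2), $\Sigma$ is a subset of $L_2(0,1)$. In (1) it is a subset of

$$\Sigma_M=\{f:\ |f(0)|\le M,\ |f(u)-f(v)|\le M|u-v|\ \text{ for all }u,v\in\mathbb R\},\qquad M>0.$$

Brown and Low (1996) proved that, under smoothness conditions, (2) is asymptotically equivalent to regression. Milstein and Nussbaum (1996) proved that, for $n\epsilon\to\infty$, model (1) is asymptotically equivalent to the autoregression

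$$y_i=y_{i-1}+n^{-1}f(y_{i-1})+\epsilon n^{-1/2}\xi_i,\qquad i=1,\dots,n,\quad y_0=0,\tag{3}$$

with independent standard normal $\xi_i$.

Both proofs follow the method of Le Cam and Yang (1990): construct the two likelihood processes on one probability space and bound their $L_1$-distance. Sometimes preceded by a localization, such couplings are also central to the results on density estimation (Nussbaum (1996)), stationary autoregression (Grama and Neumann (2006)) and Euler schemes with a nonconstant diffusion coefficient (Genon-Catalot and Larédo (2014)). Milstein and Nussbaum expected the approach to apply much more widely. Our subject is how far it can go. If two experiments are asymptotically equivalent, when must there be a coupling which proves it?

All experiments in this paper are dominated and have standard Borel sample spaces. The total variation distance $\|\cdot\|$ is normalized to lie in $[0,1]$. Let $\mathbb E=(P_f,\,f\in\Sigma)$ and $\mathbb F=(Q_f,\,f\in\Sigma)$ have sample spaces $\mathcal X$ and $\mathcal Z$. Le Cam's distance $\Delta(\mathbb E,\mathbb F)$ is the infimum of the $\delta$ for which there are Markov kernels $K,L$ with

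$$\|KP_f-Q_f\|\le\delta,\qquad\|LQ_f-P_f\|\le\delta,\qquad f\in\Sigma.\tag{4}$$

The experiments are *equivalent*, $\mathbb E\sim\mathbb F$, if this distance is zero. When $\mathcal X=\mathcal Z$, put $\Delta_0(\mathbb E,\mathbb F)=\sup_f\|P_f-Q_f\|$.

**Definition.** (i) *The coupling distance is*

$$\Gamma(\mathbb E,\mathbb F)=\inf\{\Delta_0(\mathbb E^*,\mathbb F^*):\ \mathbb E^*\sim\mathbb E,\ \mathbb F^*\sim\mathbb F\ \text{ on a common sample space}\}.$$

*The coupling modulus of $\mathbb E$ is $\omega(\mathbb E,\delta)=\sup\{\Gamma(\mathbb E,\mathbb F):\Delta(\mathbb E,\mathbb F)\le\delta\}$.*

(ii) *Coupling is complete for a sequence $\mathbb E_\epsilon$ if $\Delta(\mathbb E_\epsilon,\mathbb F_\epsilon)\to0$ implies $\Gamma(\mathbb E_\epsilon,\mathbb F_\epsilon)\to0$, for every sequence $\mathbb F_\epsilon$.*

(iii) *A statistic $T_\epsilon$ is asymptotically sufficient in $\mathbb E_\epsilon$ if it is sufficient in experiments $\mathbb E'_\epsilon$ with $\Delta_0(\mathbb E_\epsilon,\mathbb E_\epsilon')\to0$.*

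Part (iii) is the notion used by Milstein and Nussbaum. Versions $\Lambda_1,\Lambda_2$ of the two likelihood processes on one probability space define copies at distance $\frac12\sup_fE|\Lambda_1(f)-\Lambda_2(f)|$. The coupling inequality of Le Cam and Yang therefore reads $\Delta\le\Gamma$.

For a fixed finite parameter set, both distances describe weak convergence of the likelihood ratios, so the qualitative converse is classical; see Le Cam (1986). That compactness argument gives nothing uniform over a function class. A difficulty in large dimension is already visible in Le Cam (1974), where the information in additional observations is measured by a quantity related to (iii), the insufficiency, which can be of larger order than the deficiency.

We show that one quantity gives a converse for all parameter sets: the variance of the log-likelihood ratio between $P_f$ and a mixture of the $P_f$ (theorem 1). For models (1) and (2) it can be replaced by the minimax quadratic risk in units of $\epsilon^2$. This leads to a necessary and sufficient condition for completeness in (2) over bounded convex sets (theorem 2), and to the critical distance $\epsilon^{1/3}$ in (1) over $\Sigma_M$ (theorem 3). Section 3 treats a sampling problem in which the two notions of equivalence have different thresholds.

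The variance in question is the conditional information variance of channel coding; see Polyanskiy, Poor and Verdú (2010). Polyanskiy and Verdú (2014) bounded it for the Gaussian channel by the Poincaré inequality, and we borrow that device. Salez (2024) used a variance of the same kind to reverse Pinsker's inequality in the study of Markov chains.

## 2 Methodology and Main Result

A *prior* $\lambda$ will always be a finitely supported probability on $\Sigma$, and sums over $f$ run over its support. Put $P_\lambda=\sum_f\lambda_fP_f$. The posterior in $\mathbb E$ is

$$p_x(f)=\lambda_f\,\frac{dP_f}{dP_\lambda}(x),$$

chosen to be a probability vector for every $x$. The posterior in $\mathbb F$ is denoted by $q_z$. Define the *maximal information variance*

$$V(\mathbb E)=\sup_\lambda\sum_f\lambda_f\operatorname{Var}_{P_f}\Big(\log\frac{dP_f}{dP_\lambda}\Big).\tag{5}$$

The centering matters. In a $k$-dimensional Gaussian shift the mean of the logarithm can be arbitrarily large, whereas $V\le k$, as we shall see.

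**Theorem 1.** *Suppose that $V(\mathbb E)<\infty$.*

(i) *For every experiment $\mathbb F$ with the same parameter set,*

$$\Delta(\mathbb E,\mathbb F)\le\Gamma(\mathbb E,\mathbb F)\le25\,\Delta(\mathbb E,\mathbb F)^{1/2}\max(1,V(\mathbb E))^{1/4}.$$

(ii) *Let $\mathbb E^T$ be the experiment induced by a statistic $T$, and let $\delta>\Delta(\mathbb E,\mathbb E^T)$. Then $T$ is exactly sufficient in an experiment $\mathbb E'$ with*

$$\Delta_0(\mathbb E,\mathbb E')\le25\,\delta^{1/2}\max(1,V(\mathbb E))^{1/4}.$$

For the white noise model, define the normalized minimax risk

$$r(\mathbb W_\epsilon)=\epsilon^{-2}\inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|_2^2.$$

A *$k$-cube* is a set $\{f_0+\epsilon\sum_{j\le k}\theta_je_j:\ \theta\in\{-1,1\}^k\}$ with orthonormal $e_j$. The letters $c,C$ denote positive constants which depend at most on $M$, unless stated otherwise.

**Theorem 2.** *Consider model (2), where $\Sigma$ may depend on $\epsilon$.*

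(i) *For every $\Sigma$ we have $V(\mathbb W_\epsilon)\le r(\mathbb W_\epsilon)$.*

(ii) *If $\Sigma$ contains a $k$-cube, then $\omega(\mathbb W_\epsilon,\delta)\ge c\min(1,\delta^{1/2}k^{1/4})$ for $0<\delta\le1$.*

(iii) *Suppose that $\Sigma$ is bounded and convex for each $\epsilon$. Then coupling is complete for $\mathbb W_\epsilon$ if and only if $r(\mathbb W_\epsilon)=O(1)$ as $\epsilon\to0$. If $r(\mathbb W_\epsilon)\to\infty$, there are experiments $\mathbb F_\epsilon$ with $\Delta(\mathbb W_\epsilon,\mathbb F_\epsilon)\to0$ and $\Gamma(\mathbb W_\epsilon,\mathbb F_\epsilon)\to1$.*

In the diffusion model the drift is only seen along the path. Accordingly we put

$$r(\mathbb D_\epsilon)=\epsilon^{-2}\inf_{\hat b}\sup_{f\in\Sigma}E_f\int_0^1\big(\hat b(t)-f(y(t))\big)^2dt,$$

where the estimator $\hat b$ may use the whole path.

**Theorem 3.** *Consider model (1).*

(i) *For every $\Sigma\subset\Sigma_M$ and $\delta>0$,*

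$$\omega(\mathbb D_\epsilon,\delta)\le C\,\delta^{1/2}\big(1+r(\mathbb D_\epsilon)\big)^{1/4}.$$

(ii) *If $\Sigma\subset\Sigma_M$ is fixed and its linear span is finite dimensional, then coupling is complete for $\mathbb D_\epsilon$.*

(iii) *If $\Sigma=\Sigma_M$, then as $\epsilon\to0$*

$$\omega(\mathbb D_\epsilon,\delta_\epsilon)\to\begin{cases}0&\text{if }\ \delta_\epsilon/\epsilon^{1/3}\to0,\\[2pt]1&\text{if }\ \delta_\epsilon/\epsilon^{1/3}\to\infty.\end{cases}$$

REMARK 1. If $\Sigma$ in (2) is a $k$-dimensional subspace, then $r(\mathbb W_\epsilon)\le k$ and $\Sigma$ contains a $k$-cube. Hence neither exponent in theorem 1 (i) can be improved. A Hölder ball of smoothness $\beta$ has normalized risk of order $\epsilon^{-2/(2\beta+1)}$, and the usual disjoint bumps give cubes with dimension of the same order. Thus, for small $\epsilon$ and all $\delta\le1$,

$$\omega(\mathbb W_\epsilon,\delta)\asymp\min\big(1,\ \delta^{1/2}\epsilon^{-1/(4\beta+2)}\big),$$

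with constants depending on the ball.

A fixed convex set of infinite dimension contains simplices of every dimension, and hence cubes of dimension $k_\epsilon\to\infty$. For a fixed convex $\Sigma$ in (2), coupling is therefore complete exactly when $\Sigma$ is finite dimensional.

REMARK 2. The distance $\Gamma$ has a Bayesian meaning. Let $w_\lambda$ be the infimum of $E\|p_X-q_Z\|$ over all joint laws with $X\sim P_\lambda$ and $Z\sim Q_\lambda$. Lemma 1 below shows that $\Gamma$ equals $\sup_\lambda w_\lambda$ up to a factor 3. So $\Delta$ compares Bayes risks, while $\Gamma$ compares the posterior distributions themselves. By theorem 1, the first comparison implies the second, uniformly over priors, once $\Delta\cdot\max(1,V)^{1/2}\to0$.

REMARK 3. There is a similar bound for $n$ independent observations from a square integrable density $f\ge b>0$ on $[0,1]$. Deleting the $i$-th observation changes the logarithm in (5) by $\log(f/\hat f_i)(X_i)$, where $\hat f_i\ge b$ is the posterior mean given the other observations. The Efron–Stein inequality and $u\log^2u\le(u-1)^2$ give $V\le n\rho_{n-1}/b$, where $\rho_{n-1}$ is the minimax squared $L_2$-risk from $n-1$ observations.

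The proofs start from a description of $\Gamma$ which involves no auxiliary space. For kernels $K$ from $\mathcal X$ to $\mathcal Z$ and $R$ from $\mathcal Z$ to $\mathcal X$, put

$$d_f(K,R)=\big\|P_f(dx)K(x,dz)-Q_f(dz)R(z,dx)\big\|.$$

**Lemma 1.** (a) *We have*

$$\Gamma(\mathbb E,\mathbb F)=\inf_{K,R}\sup_fd_f(K,R)=\sup_\lambda\inf_{K,R}\sum_f\lambda_fd_f(K,R).$$

*The second equality also holds when $K$ is kept fixed.*

(b) $\frac13\sup_\lambda w_\lambda\le\Gamma(\mathbb E,\mathbb F)\le\sup_\lambda w_\lambda$.

(c) *For every prior and all events $A\subset\mathcal X$, $A'\subset\mathcal Z$,*

$$1-\Gamma(\mathbb E,\mathbb F)\le P_\lambda(\mathcal X\setminus A)+Q_\lambda(\mathcal Z\setminus A')+\sup_{x\in A,\,z\in A'}\sum_f\sqrt{p_x(f)q_z(f)}.$$

All lemmas are proved in section 4. By (a), restricting the parameter set cannot increase $\Gamma$, and changing one experiment by $\gamma$ in $\Delta_0$ changes $\Gamma$ by at most $\gamma$. Both statements are also true of $\Delta$.

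The main step says that a randomization which can almost be undone cannot move the posterior far, unless $V$ is large.

**Lemma 2.** *Suppose that $\|LKP_f-P_f\|\le2\delta$ for all $f$, and put $B=\max(1,V(\mathbb E)^{1/2})$. Let $\vartheta\sim\lambda$, $X\sim P_\vartheta$ and $Z\sim K(X,\cdot)$, and let $\bar p_Z$ be the conditional law of $\vartheta$ given $Z$. Then*

$$E\|p_X-\bar p_Z\|\le24\sqrt{B\delta}.$$

**Proof of theorem 1.** The inequality $\Delta\le\Gamma$ is immediate. For the other one we may assume $\Delta<\delta\le1$. Choose $K,L$ as in (4), so that lemma 2 applies. Fix a prior. Let $a$ be the joint law of $(X,Z)$ in that lemma, and let $R$ be the conditional law of $X$ given $Z$. Then

$$\lambda_fP_f(dx)K(x,dz)=p_x(f)\,a(dx,dz),\qquad\lambda_f(KP_f)(dz)R(z,dx)=\bar p_z(f)\,a(dx,dz).$$

Replacing $KP_f$ by $Q_f$ costs at most $\delta$. Therefore

$$\sum_f\lambda_fd_f(K,R)\le24\sqrt{B\delta}+\delta\le25\sqrt{B\delta}.\tag{6}$$

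Lemma 1 (a) and $\delta\downarrow\Delta$ give (i).

For (ii), let $K$ be the kernel given by $T$. Then $KP_f=Q_f$, so the term $\delta$ in (6) is absent. Lemma 1 (a), with $K$ fixed, yields a single $R$ such that $\sup_fd_f(K,R)\le25\sqrt{B\delta}$.

Let $R_0(z,\cdot)$ be the conditional law of a dominating probability given $T=z$. Consider the kernel which sends $(x,z)$ to $x$ if $T(x)=z$, and otherwise to a draw from $R_0(z,\cdot)$. It maps $P_f(dx)K(x,dz)$ to $P_f$. It maps $Q_f(dz)R(z,dx)$ to $R'Q_f$, where $R'(z,\cdot)$ does not depend on $f$ and is carried by $\{T=z\}$ for almost all $z$. Thus $T$ is sufficient in $\mathbb E'=(R'Q_f)$, and $\|P_f-R'Q_f\|\le d_f(K,R)$. $\Box$

The lower bounds in theorem 2 come from rounding. In the Le Cam distance the rounding error is averaged and is of second order. The posteriors, however, are confined to a discrete set, and this is an effect of first order.

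**Lemma 3.** *Suppose that $\Sigma$ contains a $k$-cube. For each $0<h\le1$ there is an experiment $\mathbb F$ with*

$$\Delta(\mathbb W_\epsilon,\mathbb F)\le C_0h^2\sqrt k,\qquad\Gamma(\mathbb W_\epsilon,\mathbb F)\ge c\min(1,h\sqrt k),$$

*where $C_0\ge1$ is absolute. Moreover, $\Gamma(\mathbb W_\epsilon,\mathbb F)\to1$ as $h\sqrt k\to\infty$.*

**Lemma 4.** *For each $k$ there is a constant $C_k$ with the following property. Every bounded convex $\Sigma$ either contains a $k$-cube or lies within distance $C_k\epsilon$ of an affine subspace of dimension less than $k$.*

**Proof of theorem 2.** For a given prior, sufficiency reduces the data to a finite dimensional vector $X\sim N(\theta,I)$, where $\theta$ consists of the coordinates of $f/\epsilon$. The gradient of $\log(dP_f/dP_\lambda)$ at $X$ is $\theta-\hat\theta(X)$, where $\hat\theta$ is the posterior mean. By the Gaussian Poincaré inequality, the sum in (5) is at most the Bayes risk of $\hat\theta$. This is at most $r(\mathbb W_\epsilon)$, which proves (i).

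Part (ii) is lemma 3 with $h^2=\delta/(C_0\sqrt k)$.

In (iii), bounded risk implies completeness by (i) and theorem 1. Conversely, under the second alternative of lemma 4 the projection estimator gives $r(\mathbb W_\epsilon)\le k+C_k^2$. Along any sequence with $r(\mathbb W_\epsilon)\to\infty$ there are therefore cubes of dimension $k_\epsilon\to\infty$. Lemma 3 with $h=k_\epsilon^{-1/3}$ gives $\Delta\to0$ and $\Gamma\to1$ along that sequence. $\Box$

For the diffusion we pass through the autoregression (3), denoted by $\mathbb A_{\epsilon,n}$. Put $t_i=i/n$. Let $\bar y$ be the process obtained by joining the values $y_i$ with independent Brownian bridges of diffusion coefficient $\epsilon$. We use the following results of Milstein and Nussbaum (1996, lemmas 1 and 2 and inequality (19)), whose proofs give constants depending only on $M$ for $\epsilon\le1$. Observing $\bar y$ is equivalent to $\mathbb A_{\epsilon,n}$, and for all $f\in\Sigma_M$

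$$E_f\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\big(f(y(t))-f(y(t_{i-1}))\big)^2dt\le C(n^{-2}+\epsilon^2n^{-1}),\tag{7}$$

$$\|\mathcal L_f(y)-\mathcal L_f(\bar y)\|\le C\big((n\epsilon)^{-1}+n^{-1/2}\big).\tag{8}$$

**Lemma 5.** *For $\Sigma\subset\Sigma_M$ and fixed $\epsilon$,*

$$\limsup_{n\to\infty}V(\mathbb A_{\epsilon,n})\le C\big(1+r(\mathbb D_\epsilon)\big).$$

**Lemma 6.** *For $\Sigma=\Sigma_M$ we have $r(\mathbb D_\epsilon)\le C\epsilon^{-2/3}$. For $\Sigma$ as in theorem 3 (ii) we have $r(\mathbb D_\epsilon)=O(1)$.*

**Proof of theorem 3.** Apply theorem 1 to $\mathbb A_{\epsilon,n}$ and an arbitrary $\mathbb F$, and let $n\to\infty$ with $\epsilon$ fixed. By (8), both distances converge to the corresponding distances between $\mathbb D_\epsilon$ and $\mathbb F$. Lemma 5 now gives (i). Lemma 6 then gives (ii) and the first half of (iii). The second half is proved at the end of the next section. $\Box$

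## 3 Sampling from a Diffusion

Larédo (1990) studied the sufficiency of incomplete records of a small diffusion in parametric models. Milstein and Nussbaum (1996) showed that the values on a uniform grid are asymptotically sufficient over $\Sigma_M$ when $n\epsilon\to\infty$. We consider a record in which only some of the intervals between grid points are lost.

Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables with mean $\alpha\in(0,1]$, independent of $y$. The *incomplete record* consists of $\eta$, all values $y(t_i)$, and the path on those intervals $[t_{i-1},t_i]$ for which $\eta_i=0$. The other intervals are called *gaps*. Let $\mathbb F_\epsilon$ be the resulting experiment. It is induced by a statistic of $(\eta,y)$, and observing $(\eta,y)$ is equivalent to $\mathbb D_\epsilon$. Grid sampling is the case $\alpha=1$.

**Theorem 4.** *Let $\Sigma=\Sigma_M$, $n=n_\epsilon\ge\epsilon^{-2/3}$, $\alpha=\alpha_\epsilon$ and $\epsilon\to0$.*

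(i) *For small $\epsilon$,*

$$\Delta(\mathbb D_\epsilon,\mathbb F_\epsilon)\le C\alpha\big((n\epsilon)^{-1}+n^{-1/2}\big).$$

*Moreover, $\Delta(\mathbb D_\epsilon,\mathbb F_\epsilon)\to0$ if and only if $\alpha/(n\epsilon)\to0$.*

(ii) *If $\sqrt\alpha/(n\epsilon)\to0$, then the incomplete record is asymptotically sufficient and $\Gamma(\mathbb D_\epsilon,\mathbb F_\epsilon)\to0$.*

(iii) *We have $\Gamma(\mathbb D_\epsilon,\mathbb F_\epsilon)\to1$ under either of the conditions*

$$\text{(a)}\ \ \frac{\sqrt\alpha}{n\epsilon\log(e/\alpha)}\to\infty,\qquad\qquad\text{(b)}\ \ n=O(\epsilon^{-2/3})\ \text{ and }\ n\alpha\to\infty.$$

For example, let $n\asymp\epsilon^{-3/4}$ and $\alpha=\epsilon^{1/3}$. Then the incomplete record is asymptotically equivalent to the diffusion, but no construction of the likelihood processes on a common space can show it. For general $n$, parts (ii) and (iii) locate the threshold for $\Gamma$ only up to a logarithmic factor.

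We fill the gaps with Brownian bridges, as in the construction of $\bar y$. The factor $\alpha$ in (i), in place of $\sqrt\alpha$, is gained by then forgetting where the gaps were. Hiding artificial data among genuine data is an idea from the theory of independent samples; see Low and Zhou (2007) and Axelrod et al. (2022).

**Lemma 7.** *Let $\tilde y$ be the path with its gaps filled by independent Brownian bridges of diffusion coefficient $\epsilon$. For $n\ge\epsilon^{-2/3}$, small $\epsilon$ and all $f\in\Sigma_M$,*

$$\|\mathcal L_f(\tilde y)-\mathcal L_f(y)\|\le C\alpha\big((n\epsilon)^{-1}+n^{-1/2}\big),$$

$$\|\mathcal L_f(\eta,\tilde y)-\mathcal L_f(\eta,y)\|\le C\sqrt\alpha\,\big((n\epsilon)^{-1}+n^{-1/2}\big).$$

For the lower bounds we reduce the problem to a Gaussian vector with erasures. Let $\psi(u)=(2\pi)^{-1}\sin2\pi u$ on $[0,1]$ and $\psi=0$ elsewhere. Fix $0<s\le\min(1,M^2)$ and $0<\tau\le1$. Let $J\ge1$ and $m\le\tau nJ$ be integers, which may depend on $\epsilon$. Let $\mathbb G$ consist of independent observations

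$$X_j\sim N(\mu\theta_j,1),\quad j\le m,\qquad\theta\in[-1,1]^m,\qquad\mu=\frac{s\|\psi\|_2}{(nJ)^{3/2}\epsilon}\le1.$$

Group the coordinates into consecutive blocks of length $J$. In $\mathbb G'$ one observes $\eta$ and the blocks $i$ with $\eta_i=0$.

**Lemma 8.** *For $n\ge\epsilon^{-2/3}$ and $\epsilon\to0$,*

$$\Delta(\mathbb D_\epsilon,\mathbb F_\epsilon)\ge\Delta(\mathbb G,\mathbb G')-s\tau/M-o(1).$$

*The same inequality holds for $\Gamma$.*

We also need two facts about product laws $p,q$ on $\{-1,1\}^m$ with mean vectors $u,v$. With $|\cdot|$ the Euclidean norm,

$$\|p-q\|\ge c\min(1,|u-v|),\qquad\sum_\theta\sqrt{p(\theta)q(\theta)}\le\exp(-|u-v|^2/8).\tag{9}$$

The first, with an absolute constant, is theorem 1 of Kontorovich (2024). The second holds because the sum factorizes, and its $j$-th factor is at most $(1-(u_j-v_j)^2/4)^{1/2}$.

**Proof of theorem 4.** The first bound of lemma 7 gives the inequality in (i), and with it the sufficiency of the condition in (i). The incomplete record is exactly sufficient for the laws of $(\eta,\tilde y)$, so the second bound gives (ii).

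*Necessity in (i).* Suppose that $\alpha/(n\epsilon)\ge c_0>0$ along a sequence. Take $J=1$, $m=\lfloor\tau n\rfloor$ and the uniform prior on $\{-1,1\}^m$, and consider guessing the signs $\theta_j$. Put $\beta=P(0<\xi_1<\mu)\ge c\mu$.

In $\mathbb G$, the number of correct guesses made by the rule $\operatorname{sign}X_j$ is binomial with parameters $m$ and $\frac12+\beta$. In $\mathbb G'$ the posterior is a product law. Hence the number of correct guesses of any rule is stochastically at most that of the coordinatewise Bayes rule, which is binomial with parameters $m$ and $\frac12+(1-\alpha)\beta$.

The total variation distance of these binomial laws is attained on an upper tail, so it is a lower bound for $\Delta(\mathbb G,\mathbb G')$. It equals the distance of the underlying product laws. By (9) it is at least $c\min(1,\sqrt m\,\alpha\beta)$. Lemma 8 now gives

$$\liminf\Delta(\mathbb D_\epsilon,\mathbb F_\epsilon)\ge c\min(1,c_0s\sqrt\tau)-s\tau/M,$$

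which is positive for small $\tau$.

*Part (iii).* Take $\tau=1$ and $m=nJ$. It suffices to prove $\Gamma(\mathbb G,\mathbb G')\to1$ for each fixed $s$, since we may then let $s\to0$ in lemma 8.

Under (a) we have $n\alpha\ge\alpha/(n\epsilon)^2\to\infty$. Take $J=\lceil50\log(4/\alpha)\rceil$ and the uniform prior on $\{-1,1\}^m$. The posterior means are $u_j=\tanh\mu X_j$ in $\mathbb G$. In $\mathbb G'$ they are $v_j=0$ on every erased block.

Call a block *flat* if fewer than $J/2$ of its coordinates satisfy $|X_j|\ge\frac12$. Each coordinate satisfies this inequality with probability greater than $0.6$. By Hoeffding's inequality, a block is flat with probability at most $e^{-J/50}\le\alpha/4$.

Let $A$ be the event in $\mathbb G$ that at most $n\alpha/2$ blocks are flat. Let $A'$ be the event in $\mathbb G'$ that at least $3n\alpha/4$ blocks are erased. Both have probability tending to one. For any pair of observations in $A\times A'$, at least $n\alpha/4$ blocks are erased in the second and not flat in the first. Hence

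$$|u-v|^2\ge\frac{n\alpha J}{8}\tanh^2(\mu/2)\ge\frac{c\,s^2\alpha}{(Jn\epsilon)^2}\to\infty.$$

Lemma 1 (c) and (9) give the assertion.

Under (b), take $J=1$ and the uniform prior on $\{-1,0,1\}^n$. Now $\mu\ge\mu_0$ for some $\mu_0>0$. In $\mathbb G$, the posterior $p$ of any one coordinate satisfies

$$p(1)p(-1)=e^{-\mu^2}p(0)^2\le e^{-\mu_0^2}p(0)^2.$$

The probability vectors satisfying this inequality form a compact set which excludes the uniform law. On that set, $\sum_l\sqrt{p(l)/3}\le\rho$ for some $\rho<1$. In $\mathbb G'$, every erased coordinate has the uniform posterior. Apply lemma 1 (c) with $A$ the whole space and $A'$ as before. Its last term is at most $\rho^{3n\alpha/4}\to0$. $\Box$

**Completion of the proof of theorem 3 (iii).** Take $n=\lceil\epsilon^{-2/3}\rceil$. Theorem 4 (i) gives $\Delta(\mathbb D_\epsilon,\mathbb F_\epsilon)\le C_1\alpha\epsilon^{-1/3}$ for a constant $C_1$. With $\alpha=\min(1,\delta_\epsilon\epsilon^{1/3}/C_1)$, this is at most $\delta_\epsilon$. If $\delta_\epsilon/\epsilon^{1/3}\to\infty$, then $n\alpha\to\infty$, and theorem 4 (iii) gives $\Gamma(\mathbb D_\epsilon,\mathbb F_\epsilon)\to1$. $\Box$

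## 4 Proofs of lemmas

**Proof of lemma 1.** (a) The two families in the definition of $d_f$ are equivalent to $\mathbb E$ and $\mathbb F$, respectively. Hence $\Gamma\le\inf_{K,R}\sup_fd_f$.

By a Borel isomorphism we may take $\mathcal X$ and $\mathcal Z$ to be compact metric spaces. Let $\Pi,\Pi'$ be dominating probabilities. Identify $K$ with the measure $\Pi(dx)K(x,dz)$, and $R$ with $\Pi'(dz)R(z,dx)$. The probabilities on $\mathcal X\times\mathcal Z$ with one prescribed marginal form a convex, weakly compact set.

The measure $P_f(dx)K(x,dz)$ is an affine function of $K$. It is also weakly continuous in $K$, as one sees by approximating $dP_f/d\Pi$ in $L_1(\Pi)$ by continuous functions. The same holds for $R$. Thus $d_f$ is convex and lower semicontinuous. The minimax theorem of Fan (1953) gives the second equality, with $K$ either free or fixed.

It remains to bound the last expression in (a) by $\Gamma$. Let $(P_f^*)\sim\mathbb E$ and $(Q_f^*)\sim\mathbb F$ have a common sample space, with generic point $o$. Fix $\lambda$, and let $p_o^*,q_o^*$ be the two posteriors. Equivalent experiments have the same law of the posterior (Blackwell (1953); see also Le Cam and Yang (1990), chapter 2).

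Given $o$, draw $X$ from $P_\lambda(\,\cdot\mid p_x=p_o^*)$ and, independently, $Z$ from $Q_\lambda(\,\cdot\mid q_z=q_o^*)$. If $o\sim P_\lambda^*$, then $X\sim P_\lambda$ and $p_X=p^*_o$ almost surely. Let $K$ be the conditional law of $Z$ given $X$ in this case. Passing from $P_\lambda^*$ to $P_f^*$ multiplies the joint law by $p_X(f)/\lambda_f$. So under $P_f^*$ the pair $(X,Z)$ has law $P_f(dx)K(x,dz)$.

In the same way, under $Q_f^*$ it has law $Q_f(dz)R(z,dx)$ for a kernel $R$ not depending on $f$. Both laws arise from $o$ by the same randomization. Hence $d_f(K,R)\le\|P_f^*-Q_f^*\|$ on the support of $\lambda$, which proves (a).

(b) Given $K,R$, put $a=P_\lambda(dx)K(x,dz)$ and $b=Q_\lambda(dz)R(z,dx)$. Then

$$\gamma:=\sum_f\lambda_fd_f(K,R)=\frac12\int\sum_f\big|p_x(f)\,da-q_z(f)\,db\big|.\tag{10}$$

Any joint law of $X\sim P_\lambda$ and $Z\sim Q_\lambda$ can serve as both $a$ and $b$, and then $\gamma=E\|p_X-q_Z\|$. This proves the upper bound.

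Conversely, (10) gives $\|a-b\|\le\gamma$, and hence $\int\|p_x-q_z\|\,da\le2\gamma$. The second marginal of $a$ can be changed to $Q_\lambda$ by altering $Z$ with probability at most $\gamma$. Thus $w_\lambda\le3\gamma$.

(c) By (10), $1-\gamma=\int\sum_f\min(p_x(f)\,da,\ q_z(f)\,db)$. Bound the sum by $da$ where $x\notin A$ and by $db$ where $z\notin A'$. On $A\times A'$, bound each minimum by the geometric mean and use $\int\sqrt{da\,db}\le1$. $\Box$

**Proof of lemma 2.** Put $\ell_f(u)=\log u-E_{P_f}\log p_X(f)$. By (5),

$$E\sum_fp_X(f)\,\ell_f(p_X(f))^2\le B^2.\tag{11}$$

We construct a bounded substitute for the negative entropy, with its curvature concentrated where the posterior mass of $f$ typically lies. For $u\in[0,1]$ and probability vectors $q$, define

$$\phi_f(u)=\int_0^u\frac{B\,\ell_f(s)}{B+|\ell_f(s)|}\,ds,\qquad\Phi(q)=\sum_f\phi_f(q(f)).$$

Then $|\phi_f'|\le B$, with $\phi_f'(0)=-B$, and $\phi_f''(s)=s^{-1}(1+|\ell_f(s)|/B)^{-2}$. Put

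$$U(f,x)=\phi_f'(p_x(f))+\sum_g\big[\phi_g(p_x(g))-p_x(g)\phi_g'(p_x(g))\big].$$

Each bracket lies in $[-2Bp_x(g),0]$, so $-3B\le U\le B$. The function $q\mapsto\sum_fq(f)U(f,x)$ is the tangent to the convex function $\Phi$ at $p_x$. It is therefore at most $\Phi(q)$, with equality at $q=p_x$.

Draw $X'\sim L(Z,\cdot)$. The laws of $(\vartheta,X)$ and $(\vartheta,X')$ differ by at most $2\delta$, and the conditional law of $\vartheta$ given $(Z,X')$ is $\bar p_Z$. Consequently

$$E\Phi(p_X)=EU(\vartheta,X)\le EU(\vartheta,X')+8B\delta\le E\Phi(\bar p_Z)+8B\delta.$$

Write $u_f=p_X(f)$ and $v_f=\bar p_Z(f)$. Since $E(u_f\mid Z)=v_f$, the linear term in Taylor's formula has mean zero, and we obtain

$$E\sum_f\int_{v_f}^{u_f}(u_f-s)\,\phi_f''(s)\,ds\le8B\delta.$$

All these integrals are nonnegative. If $u_f>v_f$, restrict the integral to $s\ge(u_f+v_f)/2$. There $|\ell_f(s)|\le|\ell_f(u_f)|+\log2$, and $B\ge1$, so that

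$$\phi_f''(s)\ge\frac1{u_f\kappa_f},\qquad\kappa_f=\big(2+|\ell_f(u_f)|/B\big)^2.$$

The integral is thus at least $(u_f-v_f)^2/(8u_f\kappa_f)$. By (11), $E\sum_fu_f\kappa_f\le9$. The Cauchy–Schwarz inequality now gives

$$\big(E\|p_X-\bar p_Z\|\big)^2=\Big(E\sum_f(u_f-v_f)_+\Big)^2\le9\,E\sum_{f:\,u_f>v_f}\frac{(u_f-v_f)^2}{u_f\kappa_f}\le576\,B\delta.\qquad\Box$$

**Proof of lemma 3.** Extend $e_1,\dots,e_k$ to an orthonormal basis, and put $X_j=\epsilon^{-1}\int e_j\,(dx-f_0\,dt)$. For every $f\in\Sigma$ these variables are independent $N(\theta_j,1)$, with some real $\theta_j$. Let $\mathbb F$ be obtained by replacing each of $X_1,\dots,X_k$ by the cell $I_l=[lh,(l+1)h)$ in which it lies.

To return from $\mathbb F$, add to the midpoint $m_l$ of the observed cell an independent variable with density $h^{-1}(1-|u|/h)_+$. With $\varphi$ the standard normal density, the result has density

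$$\tilde\varphi(u)=\sum_l\big(1-|u-m_l|/h\big)_+\ h^{-1}\int_{I_l}\varphi(v-\theta_j)\,dv.$$

The weights $(1-|u-m_l|/h)_+$ sum to one, and the weighted mean of the $m_l$ is $u$. So $\tilde\varphi(u)=E\varphi(u-\theta_j+\zeta)$, where $\zeta$ has mean zero and $|\zeta|\le3h/2$. Hence

$$|\tilde\varphi(u)-\varphi(u-\theta_j)|\le Ch^2\sup_{|v|\le3/2}|\varphi''(u-\theta_j+v)|.$$

The $\chi^2$-divergence from $N(\theta_j,1)$, and with it the Kullback–Leibler divergence, is at most $Ch^4$ for all real $\theta_j$. Summing over $j\le k$ and using Pinsker's inequality gives the bound on $\Delta$.

Now take the uniform prior on the cube. In $\mathbb W_\epsilon$ the posterior is a product law with means $\tanh X_j$. In $\mathbb F$ it is a product law whose means are averages of $\tanh$ over cells. They are of the form $\tanh b_l$, with one fixed point $b_l$ in each cell.

Call $j\le k$ *good* if $|X_j|\le2$ and $|X_j-b_l|\ge h/8$ for all $l$. The second condition removes from $[-2,2]$ a set of length at most $(4/h+3)h/4<2$. So the number $N$ of good indices is binomial, with success probability at least an absolute constant $c_1>0$.

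Whatever the observation in $\mathbb F$, the two posterior mean vectors are at distance at least $ch\sqrt N$. By (9),

$$w_\lambda\ge c\,E\min(1,h\sqrt N)\ge c\,E(N/k)\min(1,h\sqrt k)\ge cc_1\min(1,h\sqrt k).$$

Lemma 1 (b) gives the lower bound on $\Gamma$. For the last assertion, use lemma 1 (c) with $A=\{N\ge c_1k/2\}$ and $A'$ the whole space, together with the second inequality in (9). $\Box$

**Proof of lemma 4.** By scaling, assume $\epsilon=1$. Suppose that the second alternative fails. Pick $g_0\in\Sigma$. For $j=1,\dots,k$, let $D_j>C_k$ be the supremum over $\Sigma$ of the distance from the affine hull of $g_0,\dots,g_{j-1}$. Pick $g_j\in\Sigma$ at distance at least $D_j/2$ from that hull.

Orthogonalization gives $g_j-g_0=\sum_{i\le j}a_{ij}e_i$, with $|a_{ij}|\le D_i\le2a_{ii}$. Therefore

$$(a_{ij})=\operatorname{diag}(a_{ii})\,(I+N),$$

where $N$ is strictly upper triangular with entries of modulus at most 2. The inverse of $(a_{ij})$ has norm at most $2(2k)^k/C_k$. The simplex spanned by the $g_j$ is a translate of the image of the standard simplex under $(a_{ij})$. If $C_k$ is large enough, it contains a $k$-dimensional ball of radius $\sqrt k$, and hence a $k$-cube. $\Box$

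**Proof of lemma 5.** Use the coordinates $x_i=\sqrt n\,(y_i-y_{i-1})/\epsilon$. Then

$$x_i=a_i^f(x)+\xi_i,\qquad a_i^f(x)=\frac{f(y_{i-1})}{\epsilon\sqrt n}.$$

For two noise vectors $\xi,\xi'$ we have $|x_i-x_i'|\le|\xi_i-\xi_i'|+Mn^{-1}\sum_{j<i}|x_j-x_j'|$. By the discrete Gronwall inequality, the map $\xi\mapsto x$ is Lipschitz in Euclidean norm, with constant $1+Me^M$. Its inverse is Lipschitz too. The Gaussian Poincaré inequality therefore gives

$$\operatorname{Var}_fF\le(1+Me^M)^2\,E_f|\nabla F|^2\tag{12}$$

for locally Lipschitz functions $F(x)$.

Up to a constant, the log-density of $x$ is $-\frac12|x-a^f(x)|^2$. Its gradient is almost everywhere $-x+S^f(x)$, where

$$S^f=a^f+N^f,\qquad N_j^f=n^{-1}\sum_{i>j}f'(y_{i-1})\,(x_i-a_i^f).$$

Under $f$, each $N_j^f$ is a sum of martingale differences, so $E_f|N^f|^2\le M^2$.

Let $\vartheta\sim\lambda$. The gradient of the logarithm in (5) is $S^f-E(S^\vartheta\mid x)$. By (12) and the minimizing property of conditional expectation, the sum in (5) is at most

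$$C\,E|S^\vartheta-E(S^\vartheta\mid x)|^2\le C\,E|S^\vartheta-\hat a|^2\le2C\Big(M^2+\sup_fE_f|a^f-\hat a|^2\Big).\tag{13}$$

Here $\hat a$ is any estimator, possibly randomized.

Choose an estimator $\hat b$ in the diffusion model with maximal risk at most $\epsilon^2(r(\mathbb D_\epsilon)+1)$. Truncating it at $\pm M(1+\sup_t|y(t)|)$ does not increase its risk. Apply it to $\bar y$, average it over each grid interval, and divide by $\epsilon\sqrt n$. For the resulting $\hat a$, Jensen's inequality gives $|a^f-\hat a|^2\le\epsilon^{-2}H_n(\bar y)$, where

$$H_n(y)=\sum_i\int_{t_{i-1}}^{t_i}\big(\hat b(t,y)-f(y(t_{i-1}))\big)^2dt\le4M^2\Big(1+\sup_t|y(t)|\Big)^2.$$

The process $\bar y$ solves (1) with the drift frozen at the last grid point. By Gronwall's inequality, both $y$ and $\bar y$ therefore satisfy

$$\sup_t|y(t)|\le e^M\Big(M+\epsilon\sup_t|W(t)|\Big).\tag{14}$$

So $H_n$ has bounded second moments under both laws. By (8), $E_fH_n(\bar y)-E_fH_n(y)\to0$ uniformly in $f$ as $n\to\infty$. By (7), $E_fH_n(y)\le2\epsilon^2(r(\mathbb D_\epsilon)+1)+o(1)$, again uniformly. Inserting this into (13) proves the lemma. $\Box$

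**Proof of lemma 6.** For $\Sigma_M$, use $\hat b(t)=n(y(t_i)-y(t_{i-1}))$ on the $i$-th interval. This is the average of $f(y(t))$ over the interval, plus a noise term of variance $n\epsilon^2$. By (7) the risk is at most $C(n^{-2}+\epsilon^2n^{-1}+n\epsilon^2)$. Take $n=\lceil\epsilon^{-2/3}\rceil$.

In the finite dimensional case, constants may depend on $\Sigma$. Let $g_1,\dots,g_d\in\Sigma$ be a basis of the span. The closure of $\Sigma$ in this span is a compact subset of $\Sigma_M$. Let $\hat f$ maximize the likelihood over it, and write $\hat f-f=h=\sum_jh_jg_j$. The $h_j$ are bounded, and comparison of the likelihoods at $\hat f$ and $f$ gives

$$\|h(y)\|_2^2\le2\epsilon\sum_jh_j\int_0^1g_j(y)\,dW.$$

Let $y^0$ solve (1) with $\epsilon=0$. Then $\sup|y-y^0|\le\epsilon\zeta$, where $\zeta=e^M\sup|W|$. Let $\chi$ be the length of the projection of the white noise on the span of the nonrandom functions $g_j(y^0)$, so that $E\chi^2\le d$. Since $\|h(y^0)\|_2\le\|h(y)\|_2+2M\epsilon\zeta$,

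$$\|h(y)\|_2^2\le2\epsilon\chi\big(\|h(y)\|_2+2M\epsilon\zeta\big)+C\epsilon\sum_j\Big|\int_0^1\big(g_j(y)-g_j(y^0)\big)dW\Big|.$$

The last sum has expectation $O(\epsilon)$ by the Itô isometry. Using $2\epsilon\chi\|h(y)\|_2\le\frac12\|h(y)\|_2^2+2\epsilon^2\chi^2$, we obtain $E_f\|h(y)\|_2^2\le C\epsilon^2$ uniformly in $f$. $\Box$

**Proof of lemma 7.** Consider one interval, identified with $[0,1/n]$, on which the diffusion starts at $u$. Put

$$N_t=\epsilon^{-1}\int_0^t\big(f(u)-f(y)\big)dW,\qquad\Lambda=\exp\big(N_{1/n}-\tfrac12\langle N\rangle_{1/n}\big).$$

Gronwall's inequality gives $\sup|y-u|\le e^M(|f(u)|/n+\epsilon n^{-1/2}\zeta)$, where $\zeta$ has the law of $\sup_{[0,1]}|W|$. Therefore

$$\langle N\rangle_{1/n}\le C\big(n^{-3}\epsilon^{-2}(1+u^2)+n^{-2}\zeta^2\big).\tag{15}$$

Here $n^{-3}\epsilon^{-2}\le1$ and $n$ is large. So Novikov's condition holds, and for $|q|\le8$

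$$E\Lambda^q\le\Big(E\exp\big((2q^2-q)\langle N\rangle_{1/n}\big)\Big)^{1/2}\le Ce^{Cu^2}.\tag{16}$$

Under the law with density $\Lambda$ the drift is the constant $f(u)$, and the bridges are Brownian. Let $\bar\Lambda$ be the conditional expectation of $\Lambda$ given the endpoint. A filled gap then has density $\Lambda/\bar\Lambda$ with respect to the law of the diffusion on the interval. By the Cauchy–Schwarz and Jensen inequalities,

$$\chi^2(u):=E(\Lambda/\bar\Lambda-1)^2\le\|\Lambda-\bar\Lambda\|_{L_4}^2\|1/\bar\Lambda\|_{L_4}^2\le4\,\|\Lambda-1\|_{L_4}^2\|1/\Lambda\|_{L_4}^2.$$

The Burkholder–Davis–Gundy and Doob inequalities give $\|\Lambda-1\|_{L_4}\le C\|\Lambda\|_{L_8}\|\langle N\rangle_{1/n}^{1/2}\|_{L_8}$. With (15) and (16), this yields

$$\chi^2(u)\le Ce^{Cu^2}(n^{-3}\epsilon^{-2}+n^{-2}).$$

By (14), for small $\epsilon$,

$$\sum_iE_f\,\chi^2(y(t_{i-1}))\le C\big((n\epsilon)^{-2}+n^{-1}\big).\tag{17}$$

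The paths $y$ and $\tilde y$ agree on the grid. Given its own past, the $i$-th segment of $\tilde y$ has density $1+\alpha(\Lambda/\bar\Lambda-1)$ with respect to the law of the diffusion started at $u=y(t_{i-1})$. Its Kullback–Leibler divergence is at most $\alpha^2\chi^2(u)$. If $\eta$ is retained, the corresponding divergence is at most $\alpha\chi^2(u)$. The chain rule, (17) and Pinsker's inequality give both assertions. $\Box$

**Proof of lemma 8.** Put $h=1/(nJ)$ and

$$\psi_j(t)=h\,\psi(t/h-j+1),\qquad g_\theta=s\sum_{j\le m}\theta_j\psi_j,\qquad f_\theta(u)=M+g_\theta(u/M).$$

The function $g_\theta$ has Lipschitz constant at most $s$ and is supported in $[0,\tau]$. In particular $f_\theta\in\Sigma_M$. We compare the diffusion with drift $f_\theta$ to the process

$$dx(t)=(M+g_\theta(t))\,dt+\epsilon\,dW(t),\qquad x(0)=0.$$

Since $\psi$ has integral zero, $|x(t)/M-t|\le(h^2+\epsilon|W(t)|)/M$, where $h^2\le\epsilon^{4/3}$. By Girsanov's theorem, the Kullback–Leibler divergence of $\mathcal L(x)$ from $\mathcal L(y)$ is

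$$\frac1{2\epsilon^2}\,E\int_0^1\big(g_\theta(x(t)/M)-g_\theta(t)\big)^2dt.$$

The integrand, including the factor $1/(2\epsilon^2)$, is at most $s^2M^{-2}(\epsilon^{2/3}+W(t)^2)$. For $t>\tau$ it vanishes unless $\epsilon^{4/3}+\epsilon|W(t)|\ge M(t-\tau)$. By dominated convergence, the divergence is at most $s^2\tau^2/(2M^2)+o(1)$, uniformly in $\theta$.

By Pinsker's inequality the two laws differ by at most $s\tau/(2M)+o(1)$. The same bound holds for the laws of the two incomplete records.

For the process $x$, the variables $X_j=(\epsilon\|\psi_j\|_2)^{-1}\int\psi_j\,dx$ are sufficient and are independent $N(\mu\theta_j,1)$. Increments of $x$ on different grid intervals are independent, and the total increment over a grid interval has a law free of $\theta$. So the full record of $x$ is equivalent to $\mathbb G$, and its incomplete record is equivalent to $\mathbb G'$. The lemma follows from the two properties of $\Delta$ and $\Gamma$ noted after lemma 1. $\Box$
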